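# Minimax contraction of every singular value of the error in a quasi-Bayesian model for precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yao and Ghosh (2021) combined a pseudo-likelihood with continuous shrinkage priors to estimate a sparse precision matrix. They proved contraction in the Frobenius norm and, after symmetrization, in the spectral norm, assuming a known diagonal and $p\log p=o(n)$. We allow an unknown diagonal, approximate sparsity $d$, and exponentially large $p$ subject to $d\log p=o(n)$. We then add a projection step to the draws. With $\lambda=\sqrt{\log p/n}$, the $r$th singular value of the resulting error is of order at most
$$\min\{1,\ d\lambda,\ (p/r)^{1/4}\sqrt d\,\lambda\}$$
for all $r$ simultaneously. The known Frobenius bounds give only $(p/r)^{1/2}$. Matching lower bounds show that the minimax rate in the Schatten $q$-norm changes form at $q=4$. The original symmetrized draws can miss this rate by a factor $d^{1/4}$. The new step is not claimed to be computationally efficient.

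**Keywords:** posterior contraction, shrinkage priors, pseudo-likelihood, Schatten norms, spectral sparsification.

## 1 Introduction

The zeros of a Gaussian precision matrix $\Omega_*$ describe conditional independence among $p$ variables. When every column has at most $d$ important entries, $\Omega_*$ can be estimated from far fewer than $p$ observations.

Accuracy is usually reported through two summaries of the singular values $\sigma_1\ge\dots\ge\sigma_p$ of the error: their maximum and their sum of squares. The whole sequence says more. The inequality $\sigma_r\le\epsilon$ means that the error is at most $\epsilon$ in every direction of a subspace of codimension $r-1$. The sequence also determines every unitarily invariant loss.

We begin with the frequentist results. Put $\lambda=\sqrt{\log p/n}$. Columnwise regression attains the spectral rate $d\lambda$ (Yuan, 2010; Sun and Zhang, 2013). Cai, Liu and Zhou (2016) established its optimality in a very sparse regime, together with that of the Frobenius rate $\sqrt{pd}\,\lambda$. Ren et al. (2015) found the optimal entrywise rate and worked with the capped-$\ell_1$ classes used below. The spectral and Frobenius bounds together yield
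$$\sigma_r\lesssim\min\{d\lambda,\ (p/r)^{1/2}\sqrt d\,\lambda\},\tag{1}$$
and interpolation gives the rate $p^{1/q}d^{1-1/q}\lambda$ in the Schatten $q$-norm for $q\ge2$. Ma and Wu (2015) studied unitarily invariant losses for other structures, including submatrix sparsity. The survey of Cai, Ren and Zhou (2016) raises general Schatten losses as an open problem for structured covariance matrices.

On the Bayesian side, Banerjee and Ghosal (2015) obtained Frobenius contraction with point-mass mixture priors. Sagar et al. (2024) did so for horseshoe-type priors when $p<n$. Atchadé (2019) treated $p>n$ through a pseudo-likelihood with spike-and-slab priors and a given diagonal. Zhang, Yao and Ghosh (2021), henceforth ZYG, carried that approach over to the continuous shrinkage priors of Song and Liang (2017). They left the case of an unknown diagonal open.

We first prove the theorem of ZYG under weaker hypotheses. Our main result then replaces the exponent $1/2$ in (1) by $1/4$, and we show that $1/4$ cannot be improved. To our knowledge, no earlier Bayesian or frequentist procedure is known to attain the resulting rates for $2<q<\infty$.

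Section 2 describes the model and Section 3 states the results. Section 4 exhibits a graph on which the procedure of ZYG is suboptimal. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Methodology

We observe $2n$ independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\Omega_*^{-1}$ and $\Omega_*=(\omega^*_{ij})$. They form two $n\times p$ matrices $Y$ and $Y'$. Put $S=Y^TY/n$ and $S'=Y'^TY'/n$. The quasi-posterior uses only $Y$, so Theorems 1 and 2 involve no sample splitting.

### 2.1 Related Work on Quasi-Bayesian Precision Matrix Estimation

If $v$ is the $j$th column of the precision matrix, the conditional density of the $j$th column of $Y$ given the others is
$$q_j(v)=(v_j/2\pi)^{n/2}\exp\{-n\,v^TSv/(2v_j)\}.$$
Atchadé (2019) and ZYG multiply $\prod_jq_j(\Omega_{\cdot j})$ by a product prior to obtain a quasi-posterior $\tilde\Pi(\cdot\mid Y)$.

Let $s_j^*$ be the degree of node $j$ and $S^*=\sum_js_j^*$. Theorem 2 of ZYG gives the Frobenius rate $\sqrt{S^*}\lambda$ when the degrees are supplied to the prior. Without that information their rate is $\sqrt{p+S^*}\lambda$. They assume bounded eigenvalues, a known diagonal, $\log p\asymp\log n$ and $(p+S^*)\log p=o(n)$.

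A draw $\bar\Omega$ need not be symmetric. Following Yuan (2010), ZYG replace it by
$$\Omega^s\in\arg\min_{\Omega=\Omega^T}\|\Omega-\bar\Omega\|_{\ell_1},\qquad \|A\|_{\ell_1}=\max_j\sum_i|A_{ij}|,\tag{2}$$
and obtain the spectral rate $\lambda\max_js_j^*$.

### 2.2 The Quasi-Bayesian Model with an Unknown Diagonal

All entries are independent under the prior. Each diagonal entry has a fixed continuous positive density on $(0,\infty)$. A known diagonal is also allowed, in which case its prior is the point mass at the truth.

The off-diagonal entries of column $j$ have a density $\pi_j$ satisfying the two conditions of Song and Liang (2017) and ZYG:
$$\int_{|x|>a_j}\pi_j(x)\,dx\le p^{-(1+u)},\qquad \inf_{|x|\le E_n}\pi_j(x)\ge p^{-\nu}.\tag{3}$$
Here $u,\nu>0$ are constants, and $a_j,E_n$ are specified in the next section.

## 3 Contraction Results

We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{(q)}=(\sum_r\sigma_r(A)^q)^{1/q}$ for the Schatten norm. The symbol $\mathbb P$ denotes the joint law of the data and a draw $\bar\Omega\sim\tilde\Pi(\cdot\mid Y)$. A $\mathbb P$-probability is therefore an expected quasi-posterior probability.

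Fix $\kappa\ge2$. Let $\mathcal U(d)$ be the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$ and
$$\max_j\sum_{i\ne j}\min\{1,|\omega_{ij}|/\lambda\}\le d.$$
Let $\mathcal U_0(d)\subset\mathcal U(d)$ consist of those with at most $d$ nonzero off-diagonal entries in each column. Our conditions are as follows.

- $C(1)$: $p\to\infty$ and $n\le p^\nu$.
- $C(2)$: $\Omega_*\in\mathcal U(d)$ for an integer $1\le d\le p$ with $d\log p=o(n)$.
- $C(3)$: The prior satisfies (3) with $E_n\ge\max_{i\ne j}|\omega_{ij}^*|+1/p$ and $a_j\le\sqrt{t_j}\,\lambda/p$, where the $t_j$ are any numbers such that
$$1+\sum_{i\ne j}\min\{1,\omega_{ij}^{*2}/\lambda^2\}\le t_j\le d+1.$$

The choice $a_j=\lambda/p$, $E_n=\kappa+1$ requires no knowledge of the graph. For example, take the horseshoe prior with global scale $\alpha=\lambda/p^3$. Its mass outside $[-a_j,a_j]$ is $O(p^{-2})$, and its density on $[-E_n,E_n]$ is at least a constant times $\alpha$. It thus satisfies (3) with $u=1/2$ and large $\nu$.

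All statements are for sufficiently large $n$. Constants, including those in $\lesssim$, may depend on $\kappa,u,\nu$ and the diagonal prior, but not on $n,p,d$ or $\Omega_*$.

We start with one regression. Let $\Omega^\circ$ be $\Omega_*$ with the off-diagonal entries of modulus less than $\lambda$ set to zero. Let $N_j=\#\{i\ne j:|\bar\Omega_{ij}|>a_j\}$.

**Theorem 1.** *Under $C(1)$–$C(3)$ there is a constant $M\ge1$ such that, for each $j$, with $\mathbb P$-probability at least $1-M/p^2$,*
$$N_j\le Mt_j,\qquad \|(\bar\Omega-\Omega_*)_{\cdot j}\|_2\le M\sqrt{t_j}\,\lambda,\qquad \|(\bar\Omega-\Omega^\circ)_{\cdot j}\|_1\le Mt_j\lambda .$$

**Theorem 2.** *Under the same conditions, with $\mathbb P$-probability at least $1-M/p$, we have $N_j\le Mt_j$ for all $j$ and*
$$\|\bar\Omega-\Omega_*\|_F^2\le M^2\lambda^2\sum_jt_j,\qquad \|\bar\Omega-\Omega_*\|_{\ell_1}\le3Md\lambda .$$

Taking $t_j=s_j^*+1$ recovers the bounds of ZYG. (Their proof takes $a_j=0$ at an isolated node, so such a column is known and contributes no error.) For $a_j=\lambda/p$, the squared Frobenius bound is of order
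$$p\lambda^2+\sum_{i\ne j}\min\{\omega_{ij}^{*2},\lambda^2\}.$$
These two theorems follow the prior-mass strategy of Song and Liang (2017). The main new ingredient is the next step.

**The projection step.** Start from $\Omega^s$ in (2). For $k=1,\dots,p$, let $\mathcal N_k$ be the finite set of symmetric matrices that have at most $5kp$ nonzero entries on or above the diagonal, all of them multiples of $1/(np)$ in $[-n,n]$. Put
$$x_k=\log(p^3|\mathcal N_k|^2).$$

For $A,A'\in\mathcal N_k$ with $\Omega^s+A$ and $\Omega^s+A'$ positive definite, fix a spectral decomposition
$$(\Omega^s+A)^{-1}-(\Omega^s+A')^{-1}=\sum_i\mu_iu_iu_i^T,\qquad|\mu_1|\ge\dots\ge|\mu_p|.$$
Let $\mathcal T_{k,r}$ collect the matrices $\sum_{i\le r}\operatorname{sgn}(\mu_i)u_iu_i^T$ obtained from all such pairs.

Let $\mathcal C$ be the compact set of symmetric $\Omega$ with eigenvalues in $[1/\kappa,\kappa]$ such that
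$$|\operatorname{tr}T(S'-\Omega^{-1})|\le2\kappa\Big(\sqrt{\frac{rx_k}n}+\frac{x_k}n\Big)\quad\text{for all }k,r\le p,\ T\in\mathcal T_{k,r}.\tag{4}$$
The projected draw is
$$\hat\Omega\in\arg\min_{\Omega\in\mathcal C}\|\Omega-\Omega^s\|_{\ell_1},\tag{5}$$
with $\hat\Omega=I$ if $\mathcal C$ is empty. All choices are made measurably.

Every projected draw is symmetric and positive definite. The step uses the bound $\kappa$, but not $d$ or the loss function. It is a minimum-distance construction in the tradition of Yatracos (1985). Small test families suffice because of the sparsification theorem of Batson, Spielman and Srivastava (2012).

Define
$$\epsilon_r=\min\{1,\ d\lambda,\ (p/r)^{1/4}\sqrt d\,\lambda\}.$$

**Theorem 3.** *Under $C(1)$–$C(3)$ there is a constant $M'$ such that*
$$\mathbb E_{\Omega_*}\tilde\Pi\big(\sigma_r(\hat\Omega-\Omega_*)>M'\epsilon_r\ \text{for some }r\le p\ \big|\ Y\big)\le M'/p .$$

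The next result shows that this profile is optimal. Its infima include randomized estimators, so it also covers draws from any posterior.

**Theorem 4.** *Suppose $p\to\infty$, $d\log p=o(n)$ and $d^2\le p^{1-\delta}$ for a fixed $\delta>0$. There are an absolute constant $c_1>0$ and a constant $c=c(\delta)>0$ such that, for every $r\le c_1p$,*

$$\text{(a)}\quad\inf_{\check\Omega}\sup_{\Omega\in\mathcal U(d)}P_\Omega\{\sigma_r(\check\Omega-\Omega)\ge c\,\epsilon_r\}\ge\tfrac13,$$

$$\text{(b)}\quad\inf_{\check\Omega}\sup_{\Omega\in\mathcal U_0(d)}P_\Omega\Big\{\sigma_r(\check\Omega-\Omega)\ge c\max\Big(\sqrt d\,\lambda,\frac{\epsilon_r}{\sqrt{\log p}}\Big)\Big\}\ge\tfrac13 .$$

*Both bounds hold even if the diagonal is known to equal one.*

For the Schatten norms, put
$$R_q=\begin{cases}p^{1/q}\sqrt d\,\lambda,&1\le q\le4,\\[2pt] (pd^2\lambda^4)^{1/q}\min\{1,d\lambda\}^{1-4/q},&4<q\le\infty.\end{cases}$$

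**Corollary 4.1.** *Assume $C(1)$–$C(3)$, and for the lower bounds also $d^2\le p^{1-\delta}$.*

1. *For each fixed $q\ne4$, the projected quasi-posterior contracts at rate $R_q$ in $\|\cdot\|_{(q)}$. For $q=4$ it contracts at rate $R_4(\log 2d)^{1/4}$.*
2. *For every $q$, $R_q$ is a minimax lower bound over $\mathcal U(d)$. Over $\mathcal U_0(d)$, a lower bound is $R_q$ for $q\le4$ and $R_q/\sqrt{\log p}$ for $q>4$.*
3. *In every unitarily invariant norm, the projected quasi-posterior attains the minimax rate over $\mathcal U(d)$ within a factor $O(\log2d)$.*

When $d\lambda\le1$, the rates divided by $p^{1/q}\lambda$ compare as follows.

| | $q=2$ | $2<q<4$ | $4<q<\infty$ | $q=\infty$ |
|---|---|---|---|---|
| Interpolation of earlier bounds | $d^{1/2}$ | $d^{1-1/q}$ | $d^{1-1/q}$ | $d$ |
| Projected draws, minimax on $\mathcal U(d)$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1-2/q}$ | $d$ |

A Frobenius bound says that the root mean square of the singular values is $O(\sqrt d\,\lambda)$. Corollary 4.1 gives the same rate for every power mean of order below four. It also shows that no procedure can do so above four once $d$ grows as a power of $p$, even under exact sparsity.

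## 4 An Illustration with the Cliques Pattern

Disjoint cliques are one of the patterns simulated by ZYG. They show that the first row of the table is the true behaviour of (2).

**Proposition 5.** *Assume $C(1)$ and (3), with $a_j\le\lambda/p$ and $E_n\ge1$. Let $M$ be as in Theorem 1, let $\gamma=1/(8M)$, and suppose $64M^2\le d<p$, $d\lambda\le1$ and $\lambda\to0$. Let $\Omega_*=I+\gamma\lambda A$, where $A$ is the adjacency matrix of $r=\lfloor p/(d+1)\rfloor$ disjoint cliques of size $d+1$. With $\mathbb P$-probability at least $1-M/p$, every solution of (2) satisfies*
$$\sigma_r(\Omega^s-\Omega_*)\ge\gamma d\lambda/2,\qquad\text{and hence}\qquad\|\Omega^s-\Omega_*\|_{(q)}\gtrsim p^{1/q}d^{1-1/q}\lambda .$$

For this $r$, Theorem 3 gives $\sigma_r(\hat\Omega-\Omega_*)\lesssim d^{3/4}\lambda$. Each edge is too weak to escape shrinkage by itself, but the edges of a clique add up in one direction. The constraints (4) detect such accumulation without being told where it occurs.

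## 5 Conclusion and Future Work

The quasi-posterior of ZYG contracts with an unknown diagonal, approximate sparsity and $p\gg n$. After projection, it controls all singular values of the error at once, at the rates shown to be optimal in Theorem 4.

Several questions remain. A factor $(\log 2d)^{1/4}$ separates our bounds at $q=4$. On the exactly sparse class, a factor $\sqrt{\log p}$ separates them for $q>4$. The guarantees for projected draws involve the maximum sparsity $d$, whereas Theorem 2 adapts to each column. Finally, (4) contains exponentially many constraints, and we do not know whether the exponent $1/4$ can be attained in polynomial time.

## Appendix

We use the following standard facts without comment:

- $\sigma_{r+s}(A+B)\le\sigma_r(A)+\sigma_s(B)$ and $|\sigma_r(A)-\sigma_r(B)|\le\|A-B\|$.
- $\sigma_r(ABC)\le\|A\|\sigma_r(B)\|C\|$.
- $\|A\|\le\|A\|_{\ell_1}$ for symmetric $A$.

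**Lemma 1.** *For a fixed symmetric $T$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\operatorname{tr}T(S-\Sigma)|\le2\kappa\big(\|T\|_F\sqrt{x/n}+\|T\|x/n\big).$$

*Proof.* Let $\mu_i$ be the eigenvalues of $W=\Sigma^{1/2}T\Sigma^{1/2}$. Then $n\operatorname{tr}T(S-\Sigma)=\sum_{l\le n}\sum_i\mu_i(z_{li}^2-1)$ with independent standard normal $z_{li}$. We have $\log\mathbb Ee^{s(z^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$. The log moment generating function of the sum is therefore at most $ns^2\|W\|_F^2/(1-2|s|\|W\|)$. Bernstein's bound gives the deviation $2\|W\|_F\sqrt{nx}+2\|W\|x$. Finally use $\|\Sigma\|\le\kappa$. ∎

Let $\mathcal E$ be the event on which
$$h^TSh\ge\frac{\|h\|_2^2}{32\kappa}-81\kappa\lambda^2\|h\|_1^2\quad\text{for all }h\in\mathbb R^p,\tag{6}$$
and
$$|a^T(S-\Sigma)b|\le8\kappa\lambda\|a\|_2\|b\|_2\tag{7}$$
for all $a,b$ among the columns of $I,\Omega_*,\Omega^\circ$ and $\Omega^\circ-\Omega_*$.

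Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-c'e^{-cn}$,
$$(h^TSh)^{1/2}\ge\tfrac14\|\Sigma^{1/2}h\|_2-9\max_i\Sigma_{ii}^{1/2}\,\lambda\|h\|_1\quad\text{for all }h.$$
This implies (6). For (7), apply Lemma 1 with $T=(ab^T+ba^T)/2$ and $x=4\log p$. Since $\log p=o(n)$, we get $P(\mathcal E^c)\lesssim p^{-2}$.

**Lemma 2.** *Fix $j$. Write $\omega=(\Omega_*)_{\cdot j}$, $\omega^\circ=\Omega^\circ_{\cdot j}$, $t=t_j$ and $\ell(v)=v^TSv/v_j-\log v_j$. Let $\Pi_j$ be the prior of column $j$. The following hold on $\mathcal E$.*

*(i) $\int q_j(v)/q_j(\omega)\,d\Pi_j(v)\ge p^{-C_1t}$ for a constant $C_1$.*

*(ii) Let $m\ge t$ with $m\lambda^2\to0$. If at most $m$ off-diagonal coordinates of $v$ exceed $a_j$ in modulus, and $\ell(v)\le\ell(\omega)+m\lambda^2$, then*
$$\|v-\omega^\circ\|_2\lesssim\sqrt m\,\lambda,\qquad\|v-\omega^\circ\|_1\lesssim m\lambda.$$

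*Proof.* Put $w_*=\omega_j\in[1/\kappa,\kappa]$ and $z=\omega^\circ-\omega$. Let $J$ be the off-diagonal support of $\omega^\circ$. Then $|J|\le t$ and $\|z\|_2^2\le t\lambda^2$. Since $\Sigma\omega=e_j$ and $z_j=0$, (7) gives
$$|\ell(\omega^\circ)-\ell(\omega)|=|2z^TS\omega+z^TSz|/w_*\lesssim t\lambda^2.\tag{8}$$
Let $\psi=\omega^{\circ T}S\omega^\circ/w_*^2$. By (7), (8) and $\omega^T\Sigma\omega=w_*$,
$$|w_*\psi-1|\lesssim\lambda+t\lambda^2\lesssim\sqrt t\,\lambda.\tag{9}$$

For $v$ with $v_j=w>0$, set $h=v/w-\omega^\circ/w_*$, so that $h_j=0$. Define
$$Q(h)=h^TSh+2h^TS\omega^\circ/w_*,\qquad\phi(x)=x-1-\log x.$$
Then $\ell(v)=w(\psi+Q(h))-\log w$, and so
$$\ell(v)-\ell(\omega^\circ)=wQ(h)+\phi(w\psi)-\phi(w_*\psi).\tag{10}$$
Also $h^T\Sigma\omega^\circ=h^T\Sigma z$. Hence (7) yields
$$|h^TS\omega^\circ|\lesssim\lambda\|h\|_1+\sqrt t\,\lambda\|h\|_2.\tag{11}$$

(i) Consider the box where $|v_i-\omega_i|\le\lambda/p$ for $i\in J\cup\{j\}$ and $|v_i|\le a_j$ otherwise. By (3) and $n\le p^\nu$, its prior mass is at least
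$$c(\lambda/p)\,(2p^{-\nu}\lambda/p)^{|J|}\,(1-p^{-1-u})^p\ge p^{-Ct}.$$
On this box $\|v-\omega^\circ\|_1\le2\sqrt t\,\lambda$. We have $h=(v-\omega^\circ)/w+(1/w-1/w_*)\omega^\circ$ and $\|\omega^\circ\|_1\le\kappa\sqrt p$, so $\|h\|_1\lesssim\sqrt t\,\lambda$.

The entries of $S$ are bounded by (7). Thus (11) gives $Q(h)\lesssim t\lambda^2$, and (9) gives $\phi(w\psi)\lesssim t\lambda^2$. By (8) and (10), $\ell(v)-\ell(\omega)\lesssim t\lambda^2$ on the box. Since $q_j\propto e^{-n\ell/2}$, part (i) follows.

(ii) We have $-\log w\le\ell(v)\le C$, so $w\ge c$. Outside at most $2m$ coordinates, $|h_i|\le a_j/w$. Therefore
$$\|h\|_1\le\sqrt{2m}\|h\|_2+C\sqrt m\,\lambda.$$
Insert this in (6) and (11), and use $m\lambda^2\to0$, to get
$$Q(h)\ge c\|h\|_2^2-Cm\lambda^2.$$
In particular $\ell(v)\ge cw-\log w$, which forces $w\le C$.

On bounded subsets of $(0,\infty)$ we have $\phi(x)\ge c(x-1)^2$. Hence (8)–(10) imply
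$$\|h\|_2^2+(w\psi-1)^2\lesssim m\lambda^2.$$
By (9), $|w-w_*|\lesssim\sqrt m\,\lambda$. The identity $v-\omega^\circ=wh+(w-w_*)\omega^\circ/w_*$ now gives the $\ell_2$ bound. The $\ell_1$ bound follows from
$$\|v-\omega^\circ\|_1\le\sqrt{2m+1}\,\|v-\omega^\circ\|_2+pa_j.\qquad∎$$

**Lemma 3 (Sparse approximation).** *If $B$ is symmetric and $\|B\|_{\ell_1}\le\rho\le n/4$, then for each $k\le p$ some $A\in\mathcal N_k$ satisfies $\|A-B\|\le3\rho/\sqrt k+1/n$. Moreover $x_k\lesssim kp\log p$.*

*Proof.* We use Theorem 3.1 of Batson, Spielman and Srivastava (2012), rescaled and restricted to the range of $L$. If $L=\sum_ev_ev_e^T$ on $\mathbb R^p$ and $s>1$ is an integer, there are nonnegative weights $y_e$, at most $sp$ of them nonzero, such that
$$(1-s^{-1/2})^2L\preceq\tilde L:=\sum_ey_ev_ev_e^T\preceq(1+s^{-1/2})^2L .$$

Apply this with $s=4k$ and $v_{ij}=|B_{ij}|^{1/2}(e_i+\operatorname{sgn}(B_{ij})e_j)$ for $i<j$. Then $B-L$ is diagonal and $\|L\|\le\|L\|_{\ell_1}\le2\rho$. The matrix $A_0=B-L+\tilde L$ has at most $4kp+p$ nonzero entries on or above the diagonal, and $\|A_0-B\|\le3\rho/\sqrt k$. Its entries are at most $4\rho\le n$ in modulus. Rounding them toward zero to multiples of $1/(np)$ changes the matrix by at most $1/n$ in spectral norm.

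The last claim follows from $|\mathcal N_k|\le\{p^2(2n^2p+1)\}^{5kp}$ and $n\le p^\nu$. ∎

**Lemma 4 (Packing).** *Let $1\le b\le D$ and $g\ge55$ be integers, and put $N=Dbg$. There are at least $g^{N/4}$ matrices $U\in\{0,\pm1\}^{Dg\times bg}$ with the following properties. Each has $b$ nonzero entries per row and $D$ per column, and $\|U\|\le2\sqrt D$. Any two satisfy $\|U-U'\|_F^2\ge N$.*

*Proof.* Consider $D\times b$ arrays of $g\times g$ permutation matrices. The number $F$ of fixed points of a uniform permutation satisfies
$$\mathbb Eg^F=\sum_{i\le g}(g-1)^i/i!\le e^g.$$
So the number $X$ of ones shared by a uniform array and a fixed array satisfies $\mathbb Eg^X\le e^N$. Consequently
$$P(X\ge N/2)\le(e/\sqrt g)^N\le g^{-N/4}.$$
Greedy selection gives at least $g^{N/4}$ arrays whose supports pairwise differ in at least $N$ places.

Each array is the biadjacency matrix of a bipartite graph of maximum degree $D$. By Marcus, Spielman and Srivastava (2015), every graph has a signing whose largest eigenvalue is at most the largest root of its matching polynomial. That root is at most $2\sqrt D$ by the Heilmann–Lieb bound recalled there. A signed bipartite graph has symmetric spectrum, so this signing has $\|U\|\le2\sqrt D$. ∎

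**Lemma 5 (A hidden sign).** *Let $\Omega_0$ be symmetric with unit diagonal and $\|\Omega_0-I\|\le1/3$. Fix an index $h$, a set $J$ of $m\le n$ other indices, and $0<\gamma\le1/12$. Let $\xi$ have independent Bernoulli$(\gamma/\sqrt m)$ coordinates on $J$ and vanish elsewhere. With $\theta=\gamma/\sqrt n$, let $P_\pm$ be the law, averaged over $\xi$, of $2n$ observations with precision matrix*
$$\Omega_0\pm\theta(e_h\xi^T+\xi e_h^T).$$
*Then $\mathrm{TV}(P_+,P_-)\le C\gamma+o(1)$ uniformly as $n\to\infty$, where $C$ is absolute.*

*Proof.* The perturbation has norm at most $\theta\sqrt m\le\gamma$, so all these matrices are within $1/2$ of $I$. Let $\Gamma=\{(\Omega_0)_{-h,-h}\}^{-1}$, $\beta_0=(\Omega_0)_{-h,h}$ and $\beta=\beta_0\pm\theta\xi$. Then $\|\Gamma\|\le2$ and $\|\Gamma\beta_0\|_2\le1$.

Given $\xi$, the $h$th data column is $X\sim\mathcal N(0,I_{2n}/w)$, where $w=1-\beta^T\Gamma\beta\in[1/2,1]$. Given also $X$, the remaining parts of the rows are independent, with $Z_l\sim\mathcal N(-X_l\Gamma\beta,\Gamma)$.

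Put $w_0=1-\beta_0^T\Gamma\beta_0$. We have $\mathbb E|\beta_0^T\Gamma\xi|\le\gamma$ and $\mathbb E\xi^T\Gamma\xi\le2\gamma\sqrt m$, so $\mathbb E|w-w_0|\le4\gamma\theta$. Replace the law of $X$ by $\mathcal N(0,I_{2n}/w_0)$ and keep the conditional law of the $Z_l$. By Pinsker's inequality, this changes each $P_\pm$ by at most $C\sqrt n\,\mathbb E|w-w_0|\le C\gamma$ in total variation.

In the modified experiment $X$ is independent of $\xi$ and the sign, and $\|X\|_2^2\le8n$ with probability $1-o(1)$. Given such an $X$, a sufficient statistic for $\beta$ is
$$-\Gamma^{-1}\sum_lX_lZ_l/\|X\|_2^2\sim\mathcal N(\beta,\Gamma^{-1}/\|X\|_2^2).$$
Its covariance dominates $I/(16n)$, so it can be generated from $\mathcal N(\beta,I/(16n))$ by adding independent noise.

For either sign, the $\xi$-mixture of the latter law has $\chi^2$-divergence
$$\{1+(\gamma^2/m)(e^{16\gamma^2}-1)\}^m-1\le C\gamma^2$$
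from $\mathcal N(\beta_0,I/(16n))$. Data processing and the triangle inequality finish the proof. ∎

**Proof of Theorem 1.** Take $m=\lceil(C_1+2)t_j/\min(u,1/2)\rceil$. By Lemma 2(i), on $\mathcal E$ the set $\{\ell(v)>\ell(\omega)+m\lambda^2\}$ has quasi-posterior mass at most $p^{C_1t_j-m/2}\le p^{-2}$.

The set $\{N_j>m\}$ has prior mass at most $\binom pm p^{-(1+u)m}\le p^{-um}$. Each $q_j(v)$ is a conditional density, so $\mathbb E\{q_j(v)/q_j(\omega)\}=1$. By Fubini's theorem and Lemma 2(i),
$$\mathbb P(\mathcal E,\ N_j>m)\le p^{C_1t_j-um}\le p^{-2}.$$
Outside these two sets Lemma 2(ii) applies. It remains to add $\|\omega^\circ-\omega\|_2\le\sqrt{t_j}\,\lambda$ and $P(\mathcal E^c)\lesssim p^{-2}$. ∎

**Proof of Theorem 2.** Take a union bound over $j$ and sum the squared column errors. For the last inequality use $t_j\le2d$ and $\|\Omega^\circ-\Omega_*\|_{\ell_1}\le d\lambda$. ∎

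**Proof of Theorem 3.** Condition on $Y$ and the draw. The test matrices are then fixed and independent of $S'$. Each $T\in\mathcal T_{k,r}$ satisfies
$$\|T\|\le1,\qquad\|T\|_F\le\sqrt r,\qquad\|T\|_{(1)}\le r.$$
By Lemma 1,
$$\mathbb P(\Omega_*\notin\mathcal C)\le\sum_{k,r\le p}2|\mathcal N_k|^2e^{-x_k}=2/p.$$

Suppose that $\Omega_*\in\mathcal C$ and that the conclusion of Theorem 2 holds. Since $\Omega_*$ is feasible in both (2) and (5),
$$\|\hat\Omega-\Omega^s\|_{\ell_1}\le\|\Omega_*-\Omega^s\|_{\ell_1}\le\rho:=6Md\lambda.$$
Hence
$$\|\hat\Omega-\Omega_*\|\le\min\{\kappa,2\rho\}.\tag{12}$$

Fix $r$ and put $\zeta=(p/r)^{1/4}\sqrt d\,\lambda$. We must show $\sigma_r(\hat\Omega-\Omega_*)\lesssim\zeta$. This follows from (12) if $r<p/d^2$, because then $\zeta\ge d\lambda$. It also follows from (12) if $\zeta$ exceeds a fixed small constant. So assume that neither holds.

Take $k=\lceil d\sqrt{r/p}\rceil$. Then $k\le p$ and $d\sqrt{r/p}\le k\le2d\sqrt{r/p}$. By Lemma 3,
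$$\eta:=3\rho/\sqrt k+1/n\lesssim\zeta,\qquad\frac{x_k}{rn}\lesssim\frac{kp\lambda^2}{r}\lesssim\zeta^2.\tag{13}$$
Since $\rho\lesssim\sqrt n$, Lemma 3 also provides $A,A'\in\mathcal N_k$ with
$$\|\Omega^s+A-\hat\Omega\|\le\eta,\qquad\|\Omega^s+A'-\Omega_*\|\le\eta.$$

As $\zeta$ is small, $\eta\le1/(2\kappa)$. Both approximations are then positive definite, and their inverses are within $2\kappa^2\eta$ of $\hat\Omega^{-1}$ and $\Sigma$ respectively. Set
$$\Delta=\hat\Omega^{-1}-\Sigma,\qquad\tilde\Delta=(\Omega^s+A)^{-1}-(\Omega^s+A')^{-1},$$
so that $\|\Delta-\tilde\Delta\|\le4\kappa^2\eta$. The test $T\in\mathcal T_{k,r}$ attached to $(A,A')$ satisfies
$$\operatorname{tr}T\Delta\ge\sum_{i\le r}\sigma_i(\tilde\Delta)-4\kappa^2\eta r\ge r\{\sigma_r(\Delta)-8\kappa^2\eta\}.$$

On the other hand, both $\hat\Omega$ and $\Omega_*$ satisfy (4), so
$$\operatorname{tr}T\Delta\le4\kappa\big(\sqrt{rx_k/n}+x_k/n\big).$$
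Divide by $r$ and use (13) to obtain $\sigma_r(\Delta)\lesssim\zeta+\zeta^2\lesssim\zeta$. Finally $\hat\Omega-\Omega_*=-\hat\Omega\Delta\Omega_*$, so $\sigma_r(\hat\Omega-\Omega_*)\le\kappa^2\sigma_r(\Delta)$. The event used does not depend on $r$. ∎

**Proof of Theorem 4.** The absolute constant $c_1\le1/256$ is fixed in part (b). Given $r\le c_1p$, define the positive integers
$$m=\big\lfloor\min\{c_1p/r,\,d^2,\,\lambda^{-2}\}\big\rfloor,\qquad b=\big\lfloor\min\{d/\sqrt m,\,1/(m\lambda^2)\}\big\rfloor,$$
$$D=bm,\qquad g=\lfloor p/(2D)\rfloor,\qquad R=bg,\qquad N=RD.$$
We have $D\ge\frac12\min\{d\sqrt m,\lambda^{-2}\}$ and $d/\lambda\ge\min\{d^2,\lambda^{-2}\}$. It follows that
$$b\sqrt m\le d,\qquad d/2\le D\le\min\{d^2,\lambda^{-2}\},\qquad D\lambda^2\gtrsim\epsilon_r^2.\tag{14}$$
Also $g\ge p/(4D)\ge p^\delta/4$ and $R\ge p/(4m)\ge r/(4c_1)$.

Choose disjoint sets of $Rm$ left nodes and $Rm$ right nodes, and leave any other nodes isolated. Divide the right nodes into $R$ cells of size $m$. Let $V\in\mathbb R^{Rm\times R}$ have the normalized cell indicators as columns, so $V^TV=I$.

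For an $Rm\times Rm$ matrix $B$, let $\Omega(B)$ be the symmetric matrix with unit diagonal, left-right block $B$, and no other off-diagonal entries. Then $\|\Omega(B)-I\|=\|B\|$. We shall use that a matrix $X$ with $R$ columns satisfies
$$\|X\|_F^2\le i\|X\|^2+R\,\sigma_i(X)^2\qquad(i\le R).\tag{15}$$

*Part (a).* Take $B=\gamma\lambda UV^T$, with $U$ from Lemma 4 and $\gamma\le1/4$. Every row and column of $B$ has $\ell_1$ norm $\gamma\lambda b\sqrt m\le d\lambda$. Also $\|B\|\le2\gamma\lambda\sqrt D\le1/2$. Thus $\Omega(B)\in\mathcal U(d)$.

For distinct $U,U'$, (15) gives
$$N\le32rD+R\,\sigma_{2r}(U-U')^2.$$
Since $32rD\le128c_1N\le N/2$, we get $\sigma_{2r}(U-U')\ge\sqrt{D/2}$. So, for any $\check\Omega$, at most one member of the family has $\sigma_r(\check\Omega-\Omega(B))<\gamma\lambda\sqrt D/3$.

The Kullback–Leibler divergence of the data under $\Omega(B)$ from the data under $I$ is at most
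$$2n\|\Omega(B)-I\|_F^2=4\gamma^2N\log p.$$
The logarithm of the family size is at least $(\delta/5)N\log p$. For small $\gamma=\gamma(\delta)$, Fano's inequality shows that any rule misidentifies $U$ with average probability at least $1/2$. Together with (14), this proves (a).

*Part (b).* For $r_0=\lfloor c_1p\rfloor$ we have $m=1$ and $D\le d$, so the family in (a) lies in $\mathcal U_0(d)$. Since $\sigma_r\ge\sigma_{r_0}$, this proves the lower bound $c\sqrt d\,\lambda$ for all $r\le c_1p$.

It remains to prove the bound $c\epsilon_r/\sqrt{\log p}$. If $d<\log p$, or if $m$ is below a fixed constant, then $\epsilon_r/\sqrt{\log p}\lesssim\sqrt d\,\lambda$ and we are done. So assume $d\ge\log p$ and that $m$ exceeds a large constant. We combine random signs with a mixture over supports, an idea due to Cai and Zhou (2012).

*The random matrix.* Let $U$ be block diagonal with $g$ blocks of size $D\times b$, filled with $N$ independent uniform signs. Let $\xi_{ha}$ be independent Bernoulli$(\gamma/\sqrt m)$ variables. With $\theta=\gamma/\sqrt n$, put
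$$B_{ha}=\theta\,U_{h,\mathrm{cell}(a)}\,\xi_{ha},\qquad W=B/\theta-\gamma UV^T.$$
Given $U$, the matrix $W$ is block diagonal with $D\times D$ blocks of independent centred entries in $[-1,1]$. Generate the data from $\Omega(B)$ if it is positive definite, and from $I$ otherwise.

A matrix with at most $D$ rows and columns and independent centred entries in $[-1,1]$ has norm at most $C(\sqrt D+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $x^2=2\log p$ and use $D\ge(\log p)/2$. A union bound over the blocks gives
$$\|U\|,\ \|W\|\le C_0\sqrt D$$
with probability $1-o(1)$, for an absolute $C_0\ge1$. Fix $c_1=1/(320C_0^2)$.

Each degree is binomial with mean at most $\gamma b\sqrt m\le\gamma d$. For small $\gamma$ it exceeds $d$ with probability at most $(e\gamma)^d\le p^{-2}$. Let $\mathcal V$ be the event that both norm bounds hold and all degrees are at most $d$. Then $P(\mathcal V)=1-o(1)$. On $\mathcal V$ we have $\|B\|\le2C_0\gamma\le1/4$ for small $\gamma$, and so $\Omega(B)\in\mathcal U_0(d)$.

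*No sign can be recovered.* Fix one sign of $U$, belonging to a left node $h$ and a cell $J$. Condition on all variables except this sign and $(\xi_{ha})_{a\in J}$. Let $\Omega_0$ be $\Omega(B)$ with the corresponding entries removed. The event $\|\Omega_0-I\|\le1/3$ depends only on the conditioning variables and contains $\mathcal V$. By Lemma 5, for small $\gamma$ any guess of this sign is correct with probability at most $0.55$. Markov's inequality then shows that any rule recovers at least $7N/8$ signs with probability at most $0.63$.

*A small singular value would recover the signs.* Let $s=\lceil4c_1R\rceil$, so that $r\le s\le5c_1R$ for large $p$. We have $\mathbb E\|WV\|_F^2\le N\gamma/\sqrt m$ and $\sigma_s^2\le\|\cdot\|_F^2/s$. Hence, for $m$ large enough,
$$P\{\sigma_s(WV/\gamma)>\sqrt D/8\}\le\frac{16}{\gamma c_1\sqrt m}\le0.01.\tag{16}$$

Let $\check B$ be the left-right block of an estimator $\check\Omega$, and put $\check U=\check BV/(\theta\gamma)$. Then
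$$\check U-U=(\check B-B)V/(\theta\gamma)+WV/\gamma.$$
Let $U'$ minimize $\sigma_{2s}(\check U-U')$ among sign matrices with the same block pattern and norm at most $C_0\sqrt D$.

Suppose that $\mathcal V$ holds, the event in (16) fails, and $\sigma_r(\check\Omega-\Omega(B))\le\theta\gamma\sqrt D/8$. Then $\sigma_{2s}(\check U-U)\le\sqrt D/4$, and therefore $\sigma_{4s}(U'-U)\le\sqrt D/2$. By (15),
$$\|U'-U\|_F^2\le(80C_0^2c_1+\tfrac14)N=N/2.$$
Each wrong sign contributes $4$ to the left side, so $U'$ recovers at least $7N/8$ signs.

Consequently, with probability at least $1-0.63-0.01-o(1)\ge1/3$, the event $\mathcal V$ holds and
$$\sigma_r(\check\Omega-\Omega(B))>\gamma^2\sqrt{D/n}/8\gtrsim\epsilon_r/\sqrt{\log p}.$$
The same probability bound must then hold at some fixed member of $\mathcal U_0(d)$. ∎

**Proof of Corollary 4.1.** Put $r_*=\max\{p/d^2,\ pd^2\lambda^4\}\le p$. Then
$$\epsilon_r=\min\{1,d\lambda\}\,\min\{1,(r_*/r)^{1/4}\}.$$
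Comparison with the integral over $(0,p]$ gives
$$\sum_r\epsilon_r^q\lesssim\begin{cases}p(\sqrt d\,\lambda)^q,&q<4,\\ pd^2\lambda^4\log2d,&q=4,\\ r_*\min\{1,d\lambda\}^q,&4<q<\infty,\end{cases}$$
with constants depending on $q$. Together with Theorem 3, and its case $r=1$ for $q=\infty$, this proves part 1.

For part 2, use $\|A\|_{(q)}\ge r^{1/q}\sigma_r(A)$ in Theorem 4. Take $r=r_0=\lfloor c_1p\rfloor$ for $q\le4$, and $r=\min\{\lfloor r_*\rfloor,r_0\}\asymp r_*$ for $q>4$.

For part 3, let $\Phi$ be a unitarily invariant norm and $I_r$ the projection onto the first $r$ coordinates. Theorem 3 gives the rate $\Phi(\operatorname{diag}\epsilon)$. Entrywise,
$$\operatorname{diag}\epsilon\le2\sum_r\epsilon_rI_r,$$
where $r$ runs over the values $\lceil p2^{-i}\rceil$ with $0\le i\le\lceil2\log_2d\rceil$. So one of these values satisfies $\epsilon_r\Phi(I_r)\gtrsim\Phi(\operatorname{diag}\epsilon)/\log2d$. If $r>r_0$, replacing $r$ by $r_0$ costs only a constant factor. Now apply Theorem 4(a) and $\Phi(A)\ge\sigma_r(A)\Phi(I_r)$. ∎

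**Proof of Proposition 5.** Here $\Omega_*\in\mathcal U_0(d)$ and $\Omega^\circ=I$, and $C(3)$ holds with $t_j=1+\gamma^2d$. By Theorem 1 and a union bound, with probability at least $1-M/p$,
$$\|\bar\Omega-I\|_{\ell_1}\le M(1+\gamma^2d)\lambda.$$
Since $I$ is feasible in (2),
$$\|\Omega^s-I\|\le\|\Omega^s-I\|_{\ell_1}\le2M(1+\gamma^2d)\lambda\le\gamma d\lambda/2.$$
The matrix $\Omega_*-I$ has $r$ eigenvalues equal to $\gamma d\lambda$. Therefore $\sigma_r(\Omega^s-\Omega_*)\ge\gamma d\lambda/2$. ∎
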